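\documentclass[11pt]{article}
\usepackage[scale=.72]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{Minimally Stable Graphs with $n^{3/2-o(1)}$ Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A directed graph is stable if some real Hurwitz matrix is supported on its edges, and minimally stable if it loses this property whenever an edge is removed. Belabbas observed that the least number of edges of a minimally stable graph on $n$ vertices is $n$. We consider the largest number and show that it is at least $n^{3/2}e^{-O(\sqrt{\log n})}$. More precisely, for every large $n$ we construct a stable graph with that many edges on which every one of its Hurwitz matrices is non-zero, whatever the signs and magnitudes of the entries. A stable topology therefore cannot in general be reduced to one with linearly many links, although a symmetric one always can.
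\end{abstract}

\begin{small}
\noindent\emph{Keywords}: Structural stability; Sparse matrix spaces; Minimally stable graphs; Potentially stable patterns; Behrend sets
\end{small}

\section{Introduction}

Each link of a networked system has a cost. Once a topology is known to support a desired behavior, one would like to discard the links that are not needed for it. For several structural properties very few links remain. A structurally controllable single-input system with $n$ states, for instance, stays so after all but $O(n)$ suitably chosen links are deleted~\cite{lin}. We ask the corresponding question for stability: ``how many links may a stable topology be unable to spare?''

The setting is that of Belabbas~\cite{belabbas}, who gave necessary and sufficient conditions for a graph to support a Hurwitz matrix, with a gap between the two. He proposed to characterize the minimally stable graphs and showed that the smallest have $n$ edges. For symmetric graphs, Kirkoryan and Belabbas~\cite{kirkoryan} found an exact criterion, from which it follows that $4n$ edges always suffice. For general graphs, Cavers~\cite{cavers} studied patterns of small order, and Po\c{c}as, Ramos and Pequito~\cite{pocas} refined the conditions of~\cite{belabbas} and separated them from stability. In the related theory of potentially stable sign patterns, attention has gone to the least number of non-zero entries of an irreducible stable matrix~\cite{grundy,hambric}. At the other extreme, all the families of minimally stable graphs that we know of have $O(n)$ edges.

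We show that a minimally stable graph can have $n^{3/2-o(1)}$ edges. A count of parameters suggests otherwise, since stability consists of only $n$ strict inequalities, in coefficients that are affine in each entry. The reason the count fails is that one real inequality can constrain many variables if it bounds a sum of squares. We build a graph in which a few traces do this for every edge. We then build around it a second graph, whose stability forces these traces to take nearly prescribed values.

The first step uses Behrend's sets~\cite{behrend} to exclude unwanted closed walks, an idea due to Ruzsa and Szemer\'edi~\cite{rs}. The second encodes arithmetic in a combinatorial structure, in the spirit of Mn\"ev's universality theorem~\cite{mnev}. Constraints are also encoded by stability in recent hardness proofs for output feedback~\cite{ahmadi,lofberg}. There the plant is given numerically, whereas here every constant has to be produced by the zero pattern.

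Section~\ref{sec:prelim} fixes the notation and states the results. Section~\ref{sec:tools} contains three tools. The two constructions occupy Sections~\ref{sec:transfer} and~\ref{sec:rigid}, which can be read independently, and are combined in Section~\ref{sec:minimal}.

\section{Preliminaries and summary of results}\label{sec:prelim}

Graphs are directed and may have self-loops. The \emph{sparse matrix space} $\Sigma_G$ of a graph $G$ consists of the real matrices $A$ with $A_{uv}=0$ whenever $(u,v)$ is not an edge. We write $A_e$ for the entry at the edge $e$. A matrix is \emph{stable} if its eigenvalues have negative real parts, and $G$ is \emph{stable} if $\Sigma_G$ contains a stable matrix. All implied constants are absolute, and we make no attempt to keep them small.

\begin{Definition}
An edge $e$ of a stable graph $G$ is \emph{indispensable} if $A_e\neq0$ for every stable $A\in\Sigma_G$. A stable graph is \emph{minimally stable} if all its edges are indispensable.
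\end{Definition}

\begin{Theorem}\label{th:main}
There is a constant $C$ such that, for all sufficiently large $n$, some strongly connected stable graph on $n$ vertices has at least $n^{3/2}e^{-C\sqrt{\log n}}$ indispensable edges.
\end{Theorem}

\begin{Corollary}\label{cor:main}
For all sufficiently large $n$ there is a minimally stable graph with $n$ vertices and at least $n^{3/2}e^{-C\sqrt{\log n}}$ edges. For infinitely many $n$ it can be taken strongly connected.
\end{Corollary}

For comparison, recall that a \emph{Hamiltonian decomposition} is a set of disjoint cycles covering all vertices. A symmetric graph is stable if and only if it has a Hamiltonian decomposition and each of its components has a self-loop~\cite{kirkoryan}. Keep such a decomposition and a spanning forest, both with their reversed edges, and one self-loop per component. The result is a stable graph with at most $4n$ edges.

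\subsection{Walks, cycles and traces}

The \emph{weight} $w(W)$ of a walk $W$ in a matrix $B$ is the product of the entries along it. The trace $\tr B^k$ is the total weight of the closed walks of length $k$ with a marked starting point. We also use the expansions
\begin{equation}\label{eq:cycles}
\det(I-zB)=\sum_{\mathcal C}\ \prod_{Z\in\mathcal C}\bigl(-w(Z)z^{|Z|}\bigr),
\end{equation}
where $\mathcal C$ runs over the sets of pairwise disjoint cycles, and
\begin{equation}\label{eq:h}
\frac1{\det(I-zB)}=\exp\Bigl(\sum_{k\ge1}\frac{\tr B^k}{k}z^k\Bigr)=:\sum_{k\ge0}h_k(B)z^k .
\end{equation}
If $A$ is stable of order $n$, then $\det(I-zA)$ has degree $n$, positive coefficients, and all its roots in the open left half-plane. To \emph{attach a petal} at a vertex is to add a cycle through it whose other vertices are new.

\subsection{The two constructions}

A real diagonal matrix $B$ of order $N$ with $\tr B=\tr B^2=N$ satisfies $\sum_i(B_{ii}-1)^2=0$. Two traces thus force $N$ entries to be non-zero. In our first construction, $O(\sqrt N)$ traces do the same for almost $N^{3/2}$ entries.

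\begin{Theorem}[Few traces force many entries]\label{th:rigid}
For every sufficiently large integer $r$ there are an integer $K=O(r)$, a graph $H$ and a non-negative matrix $B_0\in\Sigma_H$ with the following properties.
\begin{enumerate}
\item $H$ has $O(r^2)$ vertices, at least $r^3e^{-O(\sqrt{\log r})}$ edges, and a Hamiltonian decomposition.
\item $\tr B_0^k<1$ for $1\le k\le K$.
\item If $B\in\Sigma_H$ and $|\tr B^k-\tr B_0^k|\le r^{-400}$ for $1\le k\le K$, then $B_e\ne0$ for every edge $e$ of $H$.
\end{enumerate}
\end{Theorem}

The second construction turns a condition on traces into a consequence of stability.

\begin{Theorem}[Stability prescribes traces]\label{th:transfer}
There is a constant $C_0$ for which the following holds. Let $H$ be a graph on $N$ vertices with a Hamiltonian decomposition, let $K\ge1$ and $0<\varepsilon<1/2$, and let $B_0\in\Sigma_H$ be non-negative with $\tr B_0^k<1$ for $1\le k\le K$. For every $n\ge C_0(N+K^2)\log^4(K/\varepsilon)$ there are a strongly connected stable graph $G$ on $n$ vertices and an injection $\iota$ from the edges of $H$ to those of $G$ with this property: for every stable $A\in\Sigma_G$ there is $B\in\Sigma_H$ such that
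\[
|\tr B^k-\tr B_0^k|\le\varepsilon\quad(1\le k\le K),\qquad\text{and}\qquad B_e=0\ \text{ whenever }A_{\iota(e)}=0 .
\]
\end{Theorem}

\section{Stable polynomials and approximate arithmetic}\label{sec:tools}

\subsection{Decay of the coefficients}

Stability is an open condition, so it cannot impose equations. It can, however, force coefficients to be very small on a scale defined by other coefficients.

\begin{Lemma}\label{lem:decay}
Let $\ell\ge1$ be an integer, $m=8\ell+2$ and $\delta=2^{3-4\ell}$. Let $P=\sum c_iz^i$ be a real polynomial of degree at least $2m+2$, with $c_0=1$ and all roots in the open left half-plane. If
\begin{equation}\label{eq:norm}
c_m\,c_{m+10}=c_{2m+2},
\end{equation}
then $0\le c_{8\tau}\le\delta^\tau$ for all $\tau\ge1$.
\end{Lemma}

\begin{proof}
Put $e_i=c_{2i}$. By the Hermite--Biehler theorem~\cite[Ch.~XV]{gantmacher}, the polynomial $\sum e_iy^i$ has only real negative roots. By Newton's inequalities~\cite[\S2.22]{hlp}, the ratios $\lambda_i=e_i/e_{i-1}$ are then such that $i\lambda_i$ is non-increasing. Let $f=4\ell+1$ and $g=f+1$, so that $\lambda_{g+i}\le\lambda_i/2$ for $i\le f$. Condition~\eqref{eq:norm} gives
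\[
1=\frac{e_f\,e_{g+4}}{e_{g+f}}=e_4\prod_{i=5}^f\frac{\lambda_i}{\lambda_{g+i}}\ge2^{f-4}e_4 .
\]
Hence $e_4\le\delta$. Since the $\lambda_i$ decrease, $e_{4\tau}\le e_4^\tau$.
\end{proof}

Replacing $z$ by $\lambda z$ multiplies $c_mc_{m+10}/c_{2m+2}$ by $\lambda^8$. Thus~\eqref{eq:norm} can always be arranged by a positive rescaling.

\subsection{Formulas}

A \emph{formula} is a rooted tree of nodes in which each node carries a possibly empty set of gates, and each node other than the root is a child of exactly one gate. A \emph{product gate} has three ordered children and a \emph{free gate} has two. Suppose that each node $\nu$ is given a real \emph{bias} $\sigma_\nu$. An \emph{evaluation} assigns a real value to each node and a real output to each gate, subject to three rules.
\begin{itemize}
\item The value of $\nu$ is $\sigma_\nu$ plus the sum of the outputs of its gates.
\item The output $o$ of a product gate whose children have values $x,y,u$ satisfies $ou=-xy$.
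\item The output $o$ of a free gate whose children have values $x,y$ satisfies $x^2+4yo\ge0$.
\end{itemize}

\begin{Lemma}\label{lem:formula}
There is a constant $\kappa_0>0$ such that, for all $\ell\ge1$ and $\theta\in[0,1]$, some formula with $O(\ell)$ nodes has the following properties whenever all biases are within $\kappa_02^{-\ell}$ of $1$.
\begin{enumerate}
\item In every evaluation, the value of the root is within $5\cdot2^{-\ell}$ of $\theta$.
\item In some evaluation, the value of the root is exactly $\theta$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Write $[x,y;u]$ for a product gate whose children are fresh copies of the nodes $x,y,u$, together with their descendants. We define the following nodes.
\begin{center}
\begin{tabular}{lll}
node & gates & value when all biases equal $1$\\ \hline
$\mathbf 1$ & none & $1$\\
$\mathbf{-1}$ & two copies of $[\mathbf1,\mathbf1;\mathbf1]$ & $-1$\\
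$\mathbf 2$ & $[\mathbf{-1},\mathbf1;\mathbf1]$ & $2$\\
$Y$ & a free gate with children $\mathbf1,\mathbf1$ & any number $Y\ge3/4$\\
$X_0$ & $[\mathbf{-1},\mathbf2;\mathbf1]$ and $[\mathbf2,\mathbf2;Y]$ & $3-4/Y\in[-7/3,3)$\\
$X_i$ & $[\mp\mathbf1,X_{i-1};\mathbf2]$ & $1\pm X_{i-1}/2$
\end{tabular}
\end{center}
The root is $X_\ell$. The images of $[0,2]$ under the two maps $x\mapsto1\pm x/2$ cover $[0,2]$. We can therefore choose the $\ell$ signs so that the composite map $\varphi$, which has slope $\pm2^{-\ell}$, takes the value $\theta$ at a point of $[0,2]$.

Now let the biases be within a small number $\kappa$ of $1$. The three constant nodes change by $O(\kappa)$, and $Y$ ranges over a half-line $[3/4+O(\kappa),\infty)$. All denominators exceed $1/2$, so the value of the root is a continuous function of $Y$. Passing from $X_{i-1}$ to $X_i$ multiplies the previous error by $1/2+O(\kappa)$ and adds $O(\kappa)$. The root thus has the value $\varphi(3-4/Y)+O(\kappa)$, uniformly in $Y$ and $\ell$.

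Since $2+7/3<5$, the first statement follows for small $\kappa_0$. For $Y=1$ and $Y=8$, the numbers $\varphi(3-4/Y)$ lie on opposite sides of $\theta$, at distance at least $2^{-\ell-1}$ from it. The second statement follows from the intermediate value theorem.
\end{proof}

\subsection{Completion of a graph}

The following form of pole placement lets us disregard all coefficients of high order. Given a graph $G_0$ on $N_0$ vertices, its \emph{$D$-completion} is obtained by adding a path $g_1\to\dots\to g_D$ of new vertices, an edge from every vertex of $G_0$ to $g_1$, and an edge from $g_D$ to every vertex of $G_0$. It is strongly connected.

\begin{Lemma}\label{lem:completion}
Let $G$ be the $D$-completion of $G_0$.
\begin{enumerate}
\item If $A\in\Sigma_G$ restricts to $A_0\in\Sigma_{G_0}$, then $\det(I-zA)\equiv\det(I-zA_0)\pmod{z^{D+1}}$.
\item Let $A_0\in\Sigma_{G_0}$ have distinct eigenvalues. Every real polynomial $P$ of degree at most $N_0+D$ with $P\equiv\det(I-zA_0)\pmod{z^{D+1}}$ equals $\det(I-zA)$ for some $A\in\Sigma_G$.
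\end{enumerate}
\end{Lemma}

\begin{proof}
The first statement follows from~\eqref{eq:cycles}, since every new cycle is longer than $D$. For the second, give the edges of the path weight $1$. Let $x$ and $y$ be the vectors of weights of the edges into $g_1$ and out of $g_D$. A Schur complement gives
\[
\det(I-zA)=\det(I-zA_0)-z^{D+1}\,y^\top\adj(I-zA_0)\,x .
\]
Take for $x$ a cyclic vector of $A_0$. If $y^\top\adj(I-zA_0)x$ vanishes identically, then $y^\top A_0^ix=0$ for all $i$, so $y=0$. Hence $y\mapsto y^\top\adj(I-zA_0)x$ is a bijection onto the real polynomials of degree less than $N_0$.
\end{proof}

\section{Stable graphs with prescribed traces}\label{sec:transfer}

In this section we prove Theorem~\ref{th:transfer}. The graph $G$ will be the completion of two disjoint parts: a stretched copy of $H$, and a controller that evaluates one formula for each of $h_1(B_0),\dots,h_K(B_0)$.

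\subsection{Reductions}

Putting weight $i$ on the edges of the $i$th cycle of a Hamiltonian decomposition, and zero elsewhere, gives a matrix with distinct non-zero eigenvalues. Such matrices are therefore generic in $\Sigma_H$. After a small non-negative perturbation we may assume that $B_0$ is one of them, provided that we prove the conclusion with $\varepsilon/2$.

By~\eqref{eq:h} and comparison with $1/(1-z)$, we have $0\le h_k(B_0)\le1$ for $k\le K$. In the same way, the coefficients of $\det(I-zB_0)$ up to order $K$ have modulus at most $1$. Choose an integer $\ell=O(\log(K/\varepsilon))$, larger than a suitable constant, with $20K^32^{-\ell}\le\varepsilon$. It suffices to obtain
\begin{equation}\label{eq:goal}
|h_k(B)-h_k(B_0)|\le5\cdot2^{-\ell}\qquad(1\le k\le K).
\end{equation}
Indeed, write $\det(I-zB_0)/\det(I-zB)=1+R(z)$. By~\eqref{eq:goal}, the moduli of the coefficients of $R$ up to order $K$ sum to at most $5K^22^{-\ell}\le1/2$. The coefficients of $\log(1+R)$ are $(\tr B^k-\tr B_0^k)/k$, and for $k\le K$ they then have modulus at most $10K^22^{-\ell}$. So the traces differ by at most $\varepsilon/2$.

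\subsection{The controller}

Let $m$ and $\delta$ be as in Lemma~\ref{lem:decay}, and let $\Phi_k$ be the formula of Lemma~\ref{lem:formula} for $\theta=h_k(B_0)$. For a suitable even integer $S>\ell$ with $S=O(\ell^2)$, we give the nodes of $\Phi_k$ distinct \emph{slots} in $\{S(k-1)+2,\dots,Sk\}$ as follows. The root has slot $Sk$. The children of a gate at a node with slot $t$ have, in order, the slots $t-d$, $t-2d$ and (for a product gate) $t-3d$, where $d\ge1$ depends on the gate. This can be done greedily from the root. Each occupied slot excludes at most three values of $d$, so some $d=O(\ell)$ is available, and the depth of the formula is $O(\ell)$.

Put $Q=16S$, $D=QK$ and $\zeta=-z^{16}$. To a gate $g$ as above we associate the polynomials
\[
W_g=\begin{cases}
\zeta^{t-3d}(\alpha+\alpha'\zeta^d)(\beta+\beta'\zeta^{2d})&\text{if $g$ is a product gate},\\
\zeta^{t-2d}(\alpha+\alpha'\zeta^d)(\beta+\beta'\zeta^{d})&\text{if $g$ is a free gate},
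\end{cases}
\]
with four real parameters for each gate. These are exactly the polynomials
\begin{equation}\label{eq:gates}
\begin{aligned}
&o\zeta^t-x\zeta^{t-d}-y\zeta^{t-2d}-u\zeta^{t-3d}&&\text{with } ou=-xy,\\
\text{respectively}\quad&o\zeta^t-x\zeta^{t-d}-y\zeta^{t-2d}&&\text{with } x^2+4yo\ge0 .
\end{aligned}
\end{equation}
We read $o$ as the output of $g$ and $x,y,u$ as the values of its children. Next, let
\[
U=1+u'z+u''z^{m+2}+\sum_{\substack{\tau\text{ odd}\\ 0<\tau<2SK}}u_\tau z^{8\tau},\qquad
V=1+v_1z^8+v_2z^{16}+v'z^m .
\]
Call an order in $\{1,\dots,D\}$ \emph{tied} if it is one of $1$, $16$, $m$, $m+10$, $2m+2$, an odd multiple of $8$, or $16t$ for a slot $t$. Let $\mathcal I$ be the set of the other orders. Finally, let $\mathcal Q$ be the set of polynomials
\[
q=UV+\sum_gW_g+\sum_{i\in\mathcal I}\omega_iz^i
\]
obtained as all the parameters range over the reals.

\begin{Lemma}\label{lem:realize}
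There is a graph $\Gamma$ on $O(D)$ vertices with $\{\det(I-zA):A\in\Sigma_\Gamma\}=\mathcal Q$.
\end{Lemma}

\begin{proof}
Take a path $p_0\to\dots\to p_D$ and add an edge $p_{i-1}\to p_0$ for each exponent $i\ge1$ of $U$. Do the same for $V$ on a disjoint path $p'_0\to\dots\to p'_D$. Add the edge $p_0\to p_0'$ and two paths
\[
p_0'=a_0\to a_1\to\dots\to a_D,\qquad b_D\to\dots\to b_1\to b_0=p_0,
\]
whose other vertices are new. For each $i\in\mathcal I$ add an edge $a_{i-2}\to p_0$. For each gate, absorb the signs into the parameters to write $W_g=(\alpha z^i+\alpha'z^{i'})(\beta+\beta'z^j)$. Add a new vertex with edges from $a_{i-3}$ and $a_{i'-3}$ and edges to $b_0$ and $b_j$.

The cycles that avoid the edge $p_0\to p_0'$ form two families on disjoint sets of vertices, one through $p_0$ and one through $p_0'$. They contribute a product $UV$ to~\eqref{eq:cycles}. A cycle that uses this edge meets all other cycles. There is one such cycle of length $i$ for each $i\in\mathcal I$, and there are four through the vertex of each gate. The weight of each of these four is that of a path from $p_0$ to the gate times that of a path back, so together they contribute a polynomial $W_g$. Thus $\det(I-zA)\in\mathcal Q$.

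Conversely, give weight $1$ to $p_0\to p_0'$ and to the edges of the four paths. The remaining weights are then the parameters, up to sign.
\end{proof}

Let $P=\sum c_iz^i$ satisfy the hypotheses of Lemma~\ref{lem:decay}, including~\eqref{eq:norm}, and let $h_0=1,h_1,\dots,h_K$ be real numbers. We study the congruence
\begin{equation}\label{eq:cong}
q(z)\equiv P(z)\sum_{k=0}^Kh_kz^{Qk}\pmod{z^{D+1}},\qquad q\in\mathcal Q .
\end{equation}

\begin{Lemma}\label{lem:machine}
There are biases, depending only on $P$ and the $h_k$, with the following properties.
\begin{enumerate}
\item The congruence~\eqref{eq:cong} has a solution if and only if each $\Phi_k$ has an evaluation whose root has the value $h_k$.
\item If $|h_i|\le2$ for all $i<k$, then the biases of $\Phi_k$ are within $\kappa_02^{-\ell}$ of $1$.
\end{enumerate}
\end{Lemma}

\begin{proof}
The equations at the orders in $\mathcal I$ can always be met by choosing the $\omega_i$, so only the tied orders matter. Modulo $8$, the exponents of $U$ are $0$, $1$ or $4$, those of $V$ are $0$ or $2$, and those of the $W_g$ are $0$. The orders $1,m,m+10,2m+2$ are less than $Q$, so their equations read
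\[
u'=c_1,\qquad v'=c_m,\qquad u''v_1=c_{m+10},\qquad u''v'=c_{2m+2}.
\]
They have a unique solution, and $v_1=1$ by~\eqref{eq:norm}.

Put $\gamma_\tau=\sum_{i:\,Qi<8\tau}h_ic_{8\tau-Qi}$. The coefficient of $z^{8\tau}$ on the right of~\eqref{eq:cong} is $\gamma_\tau$, plus $h_k$ if $\tau=2Sk$. The equations at the order $16$ and at the odd multiples of $8$ are
\[
u_1+1=\gamma_1,\qquad v_2+u_1=\gamma_2,\qquad u_\tau+v_2u_{\tau-2}=\gamma_\tau\quad(\tau\ge3\text{ odd}).
\]
They too have a unique solution. In terms of $s_t=(-1)^tu_{2t-1}$ it is
\begin{equation}\label{eq:supply}
s_1=1-\gamma_1,\qquad v_2=1-\gamma_1+\gamma_2,\qquad s_t=v_2s_{t-1}+(-1)^t\gamma_{2t-1}.
\end{equation}

For $2\le t\le SK$, the coefficient of $\zeta^t$ in $UV$ is $s_t$. Give the node with slot $t$ the bias $\sigma_t=s_t-(-1)^t\gamma_{2t}$. Let $O_t$ be the sum of the outputs of its gates, read from~\eqref{eq:gates}. If the node is not a root, let $x$ be its value, read from the gate of which it is a child. The equation at the order $16t$ is then $\sigma_t+O_t-x=0$. If the node is the root of $\Phi_k$, then $t=Sk$ is even and the equation is $\sigma_t+O_t=h_k$. Together with~\eqref{eq:gates}, these are the rules of an evaluation. This proves the first statement.

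Suppose that $|h_i|\le2$ for $i<k$. Lemma~\ref{lem:decay} gives $|\gamma_\tau|\le2(\delta+\delta^2+\cdots)\le4\delta$ for $\tau\le2Sk$. By~\eqref{eq:supply}, $|s_t-s_{t-1}|\le20\delta$ as long as $t\le Sk$ and $|s_{t-1}|\le2$. Since $K\le2^\ell$, we have $SK\delta=O(\ell^22^{-3\ell})$. For large $\ell$, induction on $t$ therefore gives $|\sigma_t-1|\le24SK\delta\le\kappa_02^{-\ell}$ for all slots $t\le Sk$.
\end{proof}

\subsection{The stable graph}

\begin{proof}[Proof of Theorem~\ref{th:transfer}]
Form $H'$ from $H$ by replacing each vertex $v$ by a path $v^1\to\dots\to v^Q$ and each edge $e=(u,v)$ by the edge $\iota(e)=(u^Q,v^1)$. For $A'\in\Sigma_{H'}$ define $B\in\Sigma_H$ by letting $B_e$ be $A'_{\iota(e)}$ times the weight of the path of $u$. Every $B\in\Sigma_H$ arises in this way, and $\det(I-zA')=\det(I-z^QB)$ by~\eqref{eq:cycles}.

Form $\Gamma'$ by attaching a petal of length greater than $D$ at every vertex of $\Gamma$. Let $G$ be the $D$-completion of the disjoint union of $H'$ and $\Gamma'$. With petals of length $D+1$, it has $NQ+O(D^2)=O((N+K^2)\ell^4)$ vertices. We lengthen one petal so that it has exactly $n$. By Lemmas~\ref{lem:completion} and~\ref{lem:realize}, each $A\in\Sigma_G$ gives $B\in\Sigma_H$ and $q\in\mathcal Q$ with
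\begin{equation}\label{eq:factor}
\det(I-zA)\equiv q(z)\det(I-z^QB)\pmod{z^{D+1}} .
\end{equation}

\emph{The graph $G$ is stable.} Let $P=(1+\lambda z)^n$, with $\lambda>0$ chosen to satisfy~\eqref{eq:norm}, and let $h_k=h_k(B_0)\in[0,1]$. By Lemma~\ref{lem:machine} and the second part of Lemma~\ref{lem:formula}, the congruence~\eqref{eq:cong} has a solution $q$. Realize $q$ on $\Gamma$ and $B_0$ on $H'$. The eigenvalues on $H'$ are the $Q$th roots of those of $B_0$, so they are distinct.

Give each edge of the $i$th petal the weight $iT$. As $T\to\infty$, the matrix on $\Gamma'$ divided by $T$ tends to a matrix with distinct non-zero eigenvalues. For large $T$, the matrix $A_0$ on the union of $H'$ and $\Gamma'$ therefore has distinct eigenvalues. Moreover,
\[
\det(I-zA_0)\equiv q(z)\det(I-z^QB_0)\equiv P\pmod{z^{D+1}} .
\]
Lemma~\ref{lem:completion} provides $A\in\Sigma_G$ with $\det(I-zA)=P$. All its eigenvalues equal $-\lambda$.

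\emph{Every stable matrix has the required traces.} Let $A\in\Sigma_G$ be stable. Multiply it by a positive number so that $P=\det(I-zA)$ satisfies~\eqref{eq:norm}, and take $B$ and $q$ as in~\eqref{eq:factor}. Then $B_e=0$ whenever $A_{\iota(e)}=0$, and $q$ solves~\eqref{eq:cong} with $h_k=h_k(B)$. We prove~\eqref{eq:goal} by induction on $k$. If it holds for all smaller indices, then $|h_i|\le2$ for $i<k$. By Lemma~\ref{lem:machine}, $h_k$ is then the value of the root in an evaluation of $\Phi_k$ with biases within $\kappa_02^{-\ell}$ of $1$. The first part of Lemma~\ref{lem:formula} gives~\eqref{eq:goal} for $k$.
\end{proof}

\section{A graph whose entries are forced by few traces}\label{sec:rigid}

In this section we prove Theorem~\ref{th:rigid}. The graph consists of a sparse network of wires and of a large set of return edges. Short closed walks fix the weights of the network. Long closed walks then measure the sum and the sum of squares of the weights of the return edges, in groups of $r^2$.

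\subsection{The graph}

We need a set $J\subset\{1,\dots,r\}$ with $|J|\ge re^{-O(\sqrt{\log r})}$ such that
\begin{equation}\label{eq:behrend}
2j_1+2j_2+j_3=5j\ \text{ with }j_1,j_2,j_3,j\in J\quad\Longrightarrow\quad j_1=j_2=j_3=j .
\end{equation}
Behrend's argument~\cite{behrend} provides one. Let $d=\lfloor\sqrt{\log r}\rfloor$ and $\beta=\lfloor r^{1/d}\rfloor$, and consider the integers with $d$ digits in base $\beta$, all less than $\beta/5$. At least $(\beta/5)^d/(d\beta^2)$ of them have their digit vectors on a common sphere. For these integers the equation holds digit by digit, so strict convexity gives~\eqref{eq:behrend}. Adding $1$ to each gives $J$.

We first describe a \emph{skeleton}. It is a multigraph whose edges have integer lengths and whose vertices are located at the integer points of the box $[-2r,L]\times[0,L+r]$, where $L=100r$. The lengths involve a constant $M$, fixed below. A \emph{wire} is a directed path that follows a given polygonal line and has a vertex of its own at each integer point of that line. We take the following wires (Figure~\ref{fig:wires}):
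\begin{align*}
\text{private wire }y\quad(1\le y\le r):&\quad(-2r,y)\to(y,y)\to(y,L+y)\to(L,L+y),\\
\text{collector }b\quad(1\le b\le2r):&\quad(-b,0)\to(-b,r+b)\to(L,r+b),\\
\text{distributor }a\quad(1\le a\le r):&\quad(L-a,0)\to(L-a,L+r).
\end{align*}
The edges of the private wires have length $2M$, and those of the other wires have length $3M$. We add the following vertices and edges, all these edges having length $M$.
\begin{itemize}
\item At each point $(-b,y)$, an \emph{input} vertex $\mathrm{in}(b,y)$, with edges to the vertices of the private wire $y$ and of the collector $b$ at that point.
\item At each point $(L-a,L+y)$, an \emph{output} vertex $\mathrm{out}(a,y)$, with edges from the vertices of the private wire $y$ and of the distributor $a$ at that point.
\item Whenever $b-a\in J$, an edge from the collector $b$ to the distributor $a$ at the point $(L-a,r+b)$.
\end{itemize}
The edges defined so far are the \emph{main edges}. For $j\in J$, let $E_j$ consist of the $r^2$ \emph{return edges}
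\[
\mathrm{out}(a,y)\to\mathrm{in}(a+j,y)\qquad(1\le a,y\le r),
\]
each of length $1$.

\begin{figure}
\begin{center}
\begin{tikzpicture}[>=stealth,scale=.9,font=\small]
\fill[black!10] (0,0) rectangle (1.6,.8);
\fill[black!10] (5.6,4) rectangle (6.4,4.8);
\draw[->,blue,thick] (0,.4)--(2,.4)--(2,4.4)--(6.7,4.4);
\draw[->,red,thick] (.7,0)--(.7,1.7)--(6.7,1.7);
\draw[->,red,thick] (6,0)--(6,5.1);
\draw[->,dashed,shorten >=3pt] (6,4.4)--(.7,.4);
\fill (.7,.4) circle (2.2pt) (6,4.4) circle (2.2pt) (6,1.7) circle (2.2pt);
\node[left] at (0,.4) {inputs};
\node[right] at (6.7,4.4) {outputs};
\node[above] at (3.6,4.4) {private wire $y$};
\node[below] at (4.3,1.7) {collector $b$};
\node[right] at (6,3) {distributor $a$};
\end{tikzpicture}
\end{center}
\caption{A return edge (dashed) and the two main paths that close it into a cycle. The closed walk that uses the return edge twice and each path once detects the square of its weight.}\label{fig:wires}
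\end{figure}

Next we add an \emph{anchor} vertex at each point of the box. There are now at most $8$ vertices at each point, and we number them. The \emph{color} of a vertex consists of its number and of its coordinates modulo $100$. Two distinct vertices are \emph{neighbors} if each of their coordinates differs by at most $1$. For every ordered pair of neighbors we add a \emph{test edge}, whose \emph{type} is the ordered pair of their colors. Number the possible types $1,\dots,T$, where $T$ does not depend on $r$, and put $M=30^{T+1}$. A test edge of type $t$ has length $4M+30^t$. This completes the skeleton.

To obtain $H$, replace each edge of the skeleton by a path of the prescribed length. Then attach a petal of length $4M+1$ at every vertex of the resulting graph. The petals form a Hamiltonian decomposition. Apart from its $r^2|J|$ return edges, which are not subdivided, the skeleton has $O(r^2)$ edges of bounded length. This gives the first statement of Theorem~\ref{th:rigid}.

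We keep calling the subdivided edges ``edges'', the weight of such an edge being that of its path. We regard a petal as an edge of type $0$, and call test edges and petals \emph{auxiliary}. Let $B_0\in\Sigma_H$ be a non-negative matrix in which the main edges have weight $1$, the return edges have weight $\xi=r^{-20}$, and the auxiliary edges have weight $\eta=r^{-60}$. Let $K=11ML$.

\subsection{Its closed walks}

A closed walk of $H$ either winds around one petal or is a closed walk of the skeleton with petals inserted. The main edges contain no cycle. There is at most one main path from a vertex $u$ to a vertex $v$, unless $u$ is an input and $v$ is an output. Since all wires run rightwards or upwards, the main paths from $\mathrm{in}(b,y)$ to $\mathrm{out}(a,y')$ are
\begin{equation}\label{eq:paths}
\begin{aligned}
&\text{a \emph{private} path of length }2M(1+2L+b-a),&&\text{if }y=y',\\
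&\text{a \emph{shared} path of length }3M(1+2L+b-a+y'-y),&&\text{if }b-a\in J.
\end{aligned}
\end{equation}

\begin{Lemma}\label{lem:count}
A closed walk with $p$ return edges has length at least $4MLp$. For large $r$ and $k\le K$, there are at most $r^{5i+10}$ closed walks of length $k$ with $i$ auxiliary edges, and each has at most two return edges.
\end{Lemma}

\begin{proof}
A return edge decreases the sum of the two coordinates by at least $2L$. Any other edge increases this sum by at most its length divided by $2M$. This gives the first claim, and hence $p\le2$ when $k\le K$.

Only $O(r^2)$ closed walks of length $k$ stay in a petal. Any other is determined by the list of its at most $i+2$ test and return edges, the main paths between them, the places where its at most $i$ petals are inserted, and its starting point. There are $O(r^3)$ choices for each edge, at most two for each main path, and $O(r)$ for each place. In total there are at most $O(r^3)^{i+2}O(r)^{i+1}$ choices, which gives the bound.
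\end{proof}

Every closed walk has a return edge or an auxiliary edge. For $k\le K$ we therefore have
\[
\tr B_0^k\le r^{10}\xi+\sum_{i\ge1}r^{5i+10}\eta^i\le r^{-10}+2r^{-45}<1,
\]
which is the second statement of Theorem~\ref{th:rigid}.

A \emph{short cycle} is a petal, a cycle of two or three test edges, or a cycle made of one test edge and a main path of length at most $3M$. Every edge other than a return edge lies on a short cycle.

\begin{Lemma}\label{lem:short}
Let $k$ be the length of a short cycle, and let $\mathcal F$ be the set of short cycles of length $k$. The members of $\mathcal F$ all have the same number of auxiliary edges, and for every $B\in\Sigma_H$,
\[
\tr B^k=k\sum_{Z\in\mathcal F}w(Z),\qquad\tr B^{2k}=k\sum_{Z\in\mathcal F}w(Z)^2 .
\]
\end{Lemma}

\begin{proof}
We have $2k<25M$. A closed walk of length less than $25M$ has no return edge, and so it has at most $24$ edges. Its length modulo $M$, written in base $30$, therefore gives the number of its edges of each type. The total length of its main edges is then determined as well. Moreover, distinct skeleton vertices of such a walk have distinct colors, so two of its test edges with the same type coincide.

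Fix $Z\in\mathcal F$, and let $W$ be a closed walk of length $\mu k$, where $\mu\in\{1,2\}$. The numbers of edges of each type in $W$ and the total length of its main edges are $\mu$ times those of $Z$. If $Z$ is a petal, then $W$ uses only petals, and hence only one. If $Z$ consists of test edges, then the edges of $W$ form one cycle with the same types. Otherwise $W$ uses a single test edge $(v,u)$ exactly $\mu$ times, each time followed by a main path from $u$ to $v$. This path is unique, because an input and an output are never neighbors. In all cases $W$ winds $\mu$ times around a member of $\mathcal F$.
\end{proof}

\begin{Lemma}\label{lem:long}
For $j\in J$ put $k_j=1+2M(1+2L+j)$ and $k_j'=2+5M(1+2L+j)$. Both are at most $K$. Among the closed walks without auxiliary edges,
\begin{enumerate}
\item those of length $k_j$ consist of an edge $e\in E_j$ and its private path;
\item those of length $k_j'$ consist of an edge $e\in E_j$, its shared path, the same edge $e$, and its private path.
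\end{enumerate}
For each $e\in E_j$ there are $k_j$ walks of the first kind and $k_j'$ of the second, one for each starting point.
\end{Lemma}

\begin{proof}
A closed walk of length at most $K$ without auxiliary edges alternates between $p\in\{1,2\}$ return edges and paths from~\eqref{eq:paths}. Its length is congruent to $p$ modulo $M$.

For $p=1$ and a return edge in $E_{j_1}$, the length is $k_{j_1}$ if the path is private. If the path is shared, the length exceeds $6ML>k_j$. This proves the first statement.

For $p=2$, two private paths give a length below $9ML$, and two shared paths give a length above $12ML$. A walk of length $k_j'$ thus has one path of each kind. The private path forces the two return edges to have the same $y$, so the walk is
\[
\mathrm{out}(a_1,y)\to\mathrm{in}(b_1,y)\xrightarrow{\text{shared}}\mathrm{out}(a_2,y)\to\mathrm{in}(b_2,y)\xrightarrow{\text{private}}\mathrm{out}(a_1,y).
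\]
The numbers $j_1=b_1-a_1$, $j_2=b_2-a_2$ and $j_3=b_1-a_2$ belong to $J$, and $b_2-a_1=j_1+j_2-j_3$. By~\eqref{eq:paths}, the length of the walk is
\[
2+M(5+10L+2j_1+2j_2+j_3).
\]
By~\eqref{eq:behrend}, this equals $k_j'$ exactly when $j_1=j_2=j_3=j$. In that case $a_1=a_2$ and $b_1=b_2$, which proves the second statement.

Neither kind of walk is a repetition of a shorter one, so its starting points give distinct walks.
\end{proof}

\subsection{Recovering the weights}

\begin{proof}[Proof of Theorem~\ref{th:rigid}]
Only the third statement remains. Let $B$ satisfy its hypothesis. For an edge $e$, let $\rho(e)$ be its weight in $B$ divided by its weight in $B_0$.

\emph{Short cycles.} Let $k$ and $\mathcal F$ be as in Lemma~\ref{lem:short}. The members of $\mathcal F$ have a common weight $\omega\in[\eta^3,1]$ in $B_0$. Their weights in $B$ satisfy
\[
\sum_{Z\in\mathcal F}(w(Z)-\omega)^2=\frac{\tr B^{2k}-\tr B_0^{2k}-2\omega(\tr B^k-\tr B_0^k)}{k}\le3r^{-400}.
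\]
Hence the product of $\rho$ around any short cycle is $1+O(r^{-20})$. In particular, all main and auxiliary edges have non-zero weight.

\emph{Main and auxiliary edges.} Conjugation by an invertible diagonal matrix changes neither the traces nor the zero entries of $B$. We may thus assume that $\rho=1$ on a spanning tree of test edges. We take the tree made of the edges between consecutive anchors of the bottom row, the edges from each anchor to the one above it, and the edges from each anchor to the other vertices at its point.

Write $\rho(u,v)$ for the value of $\rho$ on the test edge $(u,v)$. For mutual neighbors $u,v,v'$, the cycles of two and three test edges give
\[
\rho(u,v)\rho(v,u)=1+O(r^{-20}),\qquad\rho(u,v')=\rho(u,v)\rho(v,v')\bigl(1+O(r^{-20})\bigr).
\]
The four anchors of a unit square are mutual neighbors. The values of $\rho$ on its top and bottom sides therefore agree up to a factor $1+O(r^{-20})$. Moving up from the bottom row, we obtain $\rho=1+O(r^{-19})$ on the horizontal test edges between anchors, and then on all test edges between anchors. Two neighbors and the anchors at their points are pairwise equal or neighbors, so the estimate extends to all test edges. A main edge forms a short cycle with the test edge in the opposite direction, and a petal is itself a short cycle. Thus $\rho=1+O(r^{-19})$ on all main and auxiliary edges. Along a walk of length at most $K$, these factors multiply to $1+O(r^{-18})$.

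\emph{Return edges.} We have no bound on these yet, so let $X\ge1$ be the maximum of $1$ and of all $|\rho(e)|$ over return edges $e$. By Lemma~\ref{lem:count}, the walks with an auxiliary edge contribute at most
\[
2X^2\sum_{i\ge1}r^{5i+10}\eta^i=O(r^{-45}X^2)
\]
in modulus to $\tr B^k$, for any $k\le K$. Since $\xi^2=r^{-40}$ and $|E_j|=r^2$, Lemma~\ref{lem:long} gives
\[
\frac{\tr B^{k_j}}{k_j\,\xi}=\sum_{e\in E_j}\rho(e)+O(r^{-5}X^2),\qquad
\frac{\tr B^{k_j'}}{k_j'\,\xi^2}=\sum_{e\in E_j}\rho(e)^2+O(r^{-5}X^2).
\]
The same formulas hold for $B_0$, with $\rho=1$. By the hypothesis on the traces, both sums equal $|E_j|+O(r^{-5}X^2)$. Consequently
\[
\sum_{e\in E_j}(\rho(e)-1)^2=O(r^{-5}X^2)\qquad(j\in J).
\]
For large $r$, every return edge therefore satisfies $|\rho(e)-1|\le X/4$. It follows that $X\le4/3$, and then that $\rho(e)\ge2/3$. All edges of the skeleton and all petals have non-zero weight, so $B$ is non-zero on every edge of $H$.
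\end{proof}

\section{Minimally stable sparse matrix spaces}\label{sec:minimal}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $r=\lfloor c\sqrt n/\log^2n\rfloor$ for a small constant $c>0$. Take $H$, $B_0$ and $K$ from Theorem~\ref{th:rigid}, let $N$ be the order of $H$, and put $\varepsilon=r^{-400}$. Then $(N+K^2)\log^4(K/\varepsilon)=O(c^2n)$. For small $c$, Theorem~\ref{th:transfer} thus gives a strongly connected stable graph $G$ on $n$ vertices.

Let $A\in\Sigma_G$ be stable. The matrix $B$ associated with it is non-zero on every edge $e$ of $H$, by Theorem~\ref{th:rigid}. Hence $A_{\iota(e)}\ne0$. All the edges $\iota(e)$ are therefore indispensable, and their number is at least $r^3e^{-O(\sqrt{\log r})}=n^{3/2}e^{-O(\sqrt{\log n})}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Delete edges from the graph of Theorem~\ref{th:main} for as long as this can be done without losing stability. The result is minimally stable and contains all the indispensable edges of the original graph.

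Edges between different strongly connected components do not affect the eigenvalues. A minimally stable graph is therefore a disjoint union of strongly connected minimally stable graphs. In one of these, the ratio of edges to vertices is at least $\psi(n)=n^{1/2}e^{-C\sqrt{\log n}}$. Its order $n'$ satisfies $\psi(n)\le n'\le n$, so $n'$ tends to infinity with $n$. Since $\psi$ is eventually increasing, this component has at least $n'\psi(n')$ edges.
\end{proof}

The same bound holds for sign patterns. The sign pattern of a stable matrix on a minimally stable graph is potentially stable, and it ceases to be so when any non-zero entry is replaced by zero.

Finally, we record that the exponent $3$ in Theorem~\ref{th:rigid} cannot be improved with $O(r^2)$ vertices and $O(r)$ traces.

\begin{Proposition}
Let $H$ have $N$ vertices and let $B_0\in\Sigma_H$. Suppose that every $B\in\Sigma_H$ with $\tr B^k=\tr B_0^k$ for $1\le k\le K$ is non-zero on all edges. Then $H$ has at most $NK$ edges.
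\end{Proposition}

\begin{proof}
By~\eqref{eq:h}, these traces are determined by the coefficients of $z,\dots,z^K$ in $\det(I-zB)$, which are affine functions of any one row of $B$. If a row had more than $K$ free entries, we could start from $B_0$ and move this row along a line on which the $K$ coefficients are constant. Some entry varies along the line, and so it vanishes at one of its points.
\end{proof}

This proposition gives no upper bound for minimally stable graphs themselves. We do not know whether the exponent $3/2$ in Corollary~\ref{cor:main} is optimal, or even whether a minimally stable graph must have $o(n^2)$ edges.

\begin{thebibliography}{99}

\bibitem{ahmadi} A.~A. Ahmadi, A.~Chaudhry, I.~Narang and Y.~Tang, Complexity of output feedback stabilization, arXiv:2609.20636, 2026.

\bibitem{behrend} F.~A. Behrend, On sets of integers which contain no three terms in arithmetical progression, \emph{Proc. Nat. Acad. Sci. USA} 32 (1946), 331--332.

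\bibitem{belabbas} M.-A. Belabbas, Sparse stable matrices, arXiv:1304.3478, 2013. See also: Sparse stable systems, \emph{Systems \& Control Letters} 62 (2013).

\bibitem{cavers} M.~Cavers, Polynomial stability and potentially stable patterns, \emph{Linear Algebra Appl.} 613 (2021).

\bibitem{gantmacher} F.~R. Gantmacher, \emph{The Theory of Matrices}, Vol.~2, Chelsea, 1959.

\bibitem{grundy} D.~A. Grundy, D.~D. Olesky and P.~van den Driessche, Constructions for potentially stable sign patterns, \emph{Linear Algebra Appl.} 436 (2012).

\bibitem{hambric} C.~Hambric, C.-K. Li, D.~C. Pelejo and J.~Shi, Minimum number of non-zero-entries in a $7\times7$ stable matrix, arXiv:1805.09004, 2018.

\bibitem{hlp} G.~H. Hardy, J.~E. Littlewood and G.~P\'olya, \emph{Inequalities}, 2nd ed., Cambridge University Press, 1952.

\bibitem{kirkoryan} A.~Kirkoryan and M.-A. Belabbas, Decentralized stabilization with symmetric topologies, \emph{Proc. 53rd IEEE Conference on Decision and Control}, 2014.

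\bibitem{lin} C.-T. Lin, Structural controllability, \emph{IEEE Trans. Automat. Control} 19 (1974), 201--208.

\bibitem{lofberg} J.~L\"ofberg, Static output-feedback stabilization is NP-hard, arXiv:2609.16886, 2026.

\bibitem{mnev} N.~E. Mn\"ev, The universality theorems on the classification problem of configuration varieties and convex polytopes varieties, in \emph{Topology and Geometry: Rohlin Seminar}, Lecture Notes in Math. 1346, Springer, 1988.

\bibitem{pocas} D.~Po\c{c}as, G.~Ramos and S.~Pequito, Graphical stability conditions for sparse matrix spaces: a two-sided gap, arXiv:2611.36120, 2026.

\bibitem{rs} I.~Z. Ruzsa and E.~Szemer\'edi, Triple systems with no six points carrying three triangles, in \emph{Combinatorics (Keszthely, 1976)}, Colloq. Math. Soc. J\'anos Bolyai 18, 1978, 939--945.

\end{thebibliography}

\end{document}
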